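# Stretched mirror testing of union null hypotheses with unknown covariance and dependent units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the units whose effects are positive in every coordinate is a multiple testing problem with a union null. Gang and Xia (2026) gave a mirror procedure that allows a learned ranking and controls the false discovery rate (FDR) in finite samples. Their theorem assumes independent Gaussian units with known covariance matrices and no positive correlations. We extend this guarantee to arbitrary covariance matrices, which may be unknown and estimated separately for each unit. We also extend it to dependent or non-Gaussian errors within a stated distance of a working model. The procedure reflects each observation slightly past its mirror image and multiplies the estimated false discovery proportion by a constant that does not depend on the number of units. Under the original sign condition, this constant is $1+O(1/\nu)$ for covariance estimates with $\nu$ degrees of freedom. For unknown Gaussian dependence of size $\varepsilon$, it is $1+O(\varepsilon\sqrt{\log(1/\varepsilon)})$ when a fraction $\varepsilon$ of the units is perturbed. Both orders are optimal among mirror procedures, whereas the ordinary reflection fails with every finite constant.

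## 1 Introduction

An achievement gap that widens every year is a different concern from one that is merely larger at the end of a period. Gang and Xia (2026) search for such gaps among thousands of U.S. school districts. Each district supplies a vector of estimated annual changes, and the null hypothesis states that at least one true change is nonpositive. The same problem arises in replicability analysis and dose-response screening. In these applications standard errors are estimated, overlapping samples create positive correlations, and different units are seldom exactly independent.

The classical solution applies the procedure of Benjamini and Hochberg (1995) to the largest coordinatewise $p$-value (Benjamini and Heller, 2008). It tolerates unknown correlations within a unit, but its ranking is fixed in advance. The filtering method of Dey et al. (2025) also allows such correlations. Its finite-sample FDR bound assumes independent units and contains a factor logarithmic in their number.

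Symmetry makes it possible to learn the ranking, as in knockoff and masking methods (Barber and Candès, 2015; Lei and Fithian, 2018). For union nulls, Deng, He and Zhang (2024) use one mirror region per coordinate and require a mirror inequality conditional on the other coordinates. Gang and Xia (2026), the closest work to ours, adjust the reflections for the error covariance. Their Theorem 3.1 controls the FDR for every ranking computed from masked data. It requires independent Gaussian units with known covariance matrices whose off-diagonal entries are nonpositive. They leave estimated covariances, dependence across units and non-Gaussian errors open.

Related work studies what happens when symmetry is inexact. Barber, Candès and Samworth (2020) bound the FDR of approximate knockoffs in terms of the conditional odds of a null sign. Zhang (2026) shows that mirror thresholds can fail badly under dependence, and adjusts the level using a specified joint Gaussian law or calibration data. In our problem the joint law is unknown, and the odds for the ordinary reflection are unbounded. We therefore change the reflection so that the odds are bounded everywhere.

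In this paper, we develop a *stretched* mirror. Stretching gains a term in the Gaussian log-likelihood that is quadratic in the reflected coordinate. An unbiased error in the direction of reflection loses a term of the same form, and the two can be balanced exactly. Dependence is handled by adding noise that makes the corresponding loss linear.

We establish the conditional FDR guarantee of Gang and Xia in these larger models (Theorems 3.1 and 3.2), with their theorem as a special case. We also prove lower bounds of matching order for the prices of estimation and dependence (Theorem 4.1). For known covariance, their procedure remains valid unchanged when all correlations are at most $1/2$. This threshold is exact for unimodal elliptical errors (Theorem 4.2).

Section 2 specifies the models, and Section 3 gives the procedure and its guarantees. Section 4 contains the lower bounds and Section 5 a discussion. All proofs are in the appendix.

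## 2 Observation models and problem formulation

### 2.1 Statistical formulation

Unit $i=1,\ldots,m$ has a fixed effect vector $\Delta^{(i)}\in\mathbb R^d$ and an observation $X^{(i)}\in\mathbb R^d$, where $d\ge2$. Let $\mathcal C=(0,\infty)^d$ and $\mathcal H_0=\{i:\Delta^{(i)}\notin\mathcal C\}$. For a selected set $\widehat{\mathcal S}$,
$$
\operatorname{FDP}(\widehat{\mathcal S})=\frac{|\widehat{\mathcal S}\cap\mathcal H_0|}{|\widehat{\mathcal S}|\vee1},
\qquad
\operatorname{FDR}(\widehat{\mathcal S})=\mathbb E\operatorname{FDP}(\widehat{\mathcal S}).
$$
We omit the index $i$ when discussing one unit.

For a positive-definite matrix $\Sigma$, write $\langle x,y\rangle_\Sigma=x^{\mathsf T}\Sigma^{-1}y$, with norm $|x|_\Sigma$. The $j$th *slope* of $\Sigma$ is $v^{[j]}=\Sigma_{\cdot j}/\Sigma_{jj}$. It satisfies
$$
v^{[j]}_j=1,\qquad \langle v^{[j]},x\rangle_\Sigma=x_j/\Sigma_{jj}. \tag{2.1}
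$$
Let $\omega_r(\Sigma)\in\{1,\ldots,d\}$ be the largest size of a set of coordinates whose pairwise correlations all exceed $r$.

### 2.2 Models for independent units

Each unit may follow any of four models, with its own parameters.

* **Model K (known shape).** The density of $X$ is a nonincreasing function of $|x-\Delta|_\Sigma$. The function may be unknown, and $\Sigma$ is any known positive-definite matrix. This includes $\mathcal N_d(\Delta,\Sigma)$.
* **Model A (annual estimates with estimated standard errors).** We observe mutually independent $\widehat g_t\sim\mathcal N(g_t,s_t^2)$ and $S_t\sim s_t^2\chi^2_\nu$ for $t=1,\ldots,d+1$. The $s_t>0$ are unknown, and $\nu\ge4$ is even. We set $X_j=\widehat g_{j+1}-\widehat g_j$ and $\Delta_j=g_{j+1}-g_j$.
* **Model W (unknown covariance).** We observe independent $X\sim\mathcal N_d(\Delta,\Sigma)$ and $S\sim\mathrm{Wishart}(\nu,\Sigma)$, with $\nu\ge d+2$. The positive-definite matrix $\Sigma$ is arbitrary and unknown.
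* **Model W₋.** This is Model W with $\Sigma_{jk}\le0$ for $j\ne k$.

We also allow side information that is independent of all these data. It may include a second covariance estimate, obtained from reserved replicates or by thinning a chi-squared variable (Neufeld et al., 2024). Dependent units are treated in Section 3.3.

## 3 Stretched mirror selection

### 3.1 Mirror construction

The reflection of Gang and Xia (2026) is $R^{[j]}x=x-2x_jv^{[j]}$. Suppose that only estimated slopes $\widehat v^{[j]}$, with $\widehat v^{[j]}_j=1$, are available. For $\kappa\in[0,1)$, define
$$
\widehat R^{[j]}x=x-(1+\lambda)x_j\widehat v^{[j]},
\qquad \lambda=\frac{1+\kappa}{1-\kappa}. \tag{3.1}
$$
This map sends $x_j$ to $-\lambda x_j$. Let $J(x)=\{j:\widehat R^{[j]}x\in\mathcal C\}$. Under positive correlation this set can have several elements, so we introduce a real parameter $\omega\ge1$.

**Definition 3.1.** If $X\in\mathcal C$, the unit is a *candidate* with representative $Z=X$. Otherwise, draw at most one index, giving each $j\in J(X)$ probability $1/(\omega\vee|J(X)|)$. If $j$ is drawn, the unit is a *control* with representative $Z=\widehat R^{[j]}X$. Candidates and controls are *eligible*, and all other units are *ineligible*. Draws are independent across units.

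For a null unit we seek the comparison
$$
\mathbb P\{\text{candidate},\,Z\in A\}\le L\,\mathbb P\{\text{control},\,Z\in A\}
\quad\text{for all Borel }A\subseteq\mathcal C. \tag{3.2}
$$
The next proposition obtains it from two moments of the estimated slope.

**Proposition 3.1.** *Let $X\sim\mathcal N_d(\Delta,\Sigma)$ with $\Delta_j\le0$. Suppose that the estimated slopes and an event $E$ are jointly independent of $X$, that $\mathbb P(E)\ge p>0$, and that*

1. $\mathbb E(\widehat v^{[j]}\mid E)=v^{[j]}$;
2. $\Sigma_{jj}\,\mathbb E(|\widehat v^{[j]}-v^{[j]}|_\Sigma^2\mid E)\le\kappa$;
3. *on $E$, we have $|J(x)|\le\omega$ for every $x$ with $j\in J(x)$.*

*Then (3.2) holds with $L=\omega\lambda/p$.*

In Model A, the slope $v^{[j]}$ is determined by $b_j=s_j^2/(s_j^2+s_{j+1}^2)$. We use the unbiased estimator of this ratio known from reliability theory (Tong, 1974). Let $\beta,\beta'$ be independent $\mathrm{Beta}(1,\nu/2-1)$ variables, independent of the data, and set
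$$
\widehat b_j=\mathbb P\{\beta S_j>\beta'S_{j+1}\mid S_j,S_{j+1}\},
\qquad
\widehat v^{[j]}=e_j-\widehat b_je_{j-1}-(1-\widehat b_j)e_{j+1}. \tag{3.3}
$$
Here $e_1,\ldots,e_d$ are the coordinate vectors and $e_0=e_{d+1}=0$. Table 1 gives the choices for all four models.

**Table 1.** Mirror parameters and calibration constants. In the last row, $p_\nu=1-(d-1)(8/9)^{(\nu-1)/2}$, and $\nu$ must be large enough that $p_\nu>0$ and $\kappa\le1/3$.

| Model | $\widehat v^{[j]}$ | $\kappa$ | $\omega$ | Constant $L^{(i)}$ |
|---|---|---|---|---|
| K | $v^{[j]}$ | $0$ | $\omega_{1/2}(\Sigma)$ | $\omega_{1/2}(\Sigma)$ |
| A | (3.3) | $2/\nu$ | $1$ | $(\nu+2)/(\nu-2)$ |
| W | $S_{\cdot j}/S_{jj}$ | $(d-1)/(\nu-2)$ | $d$ | $d(\nu+d-3)/(\nu-d-1)$ |
| W₋ | $S_{\cdot j}/S_{jj}$ | $(d-1)/\{p_\nu(\nu-2)\}$ | $1$ | $\lambda/p_\nu$ |

For fixed $d$, the last constant is $1+2(d-1)/\nu+O(\nu^{-2})$.

### 3.2 The selection rule

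The *masked record* of a unit shows whether it is eligible. It also contains $Z^{(i)}$ if the unit is eligible, and the unit's data otherwise. Let $\mathcal M$ be generated by all masked records and the side information.

Each eligible unit receives a finite, nonnegative, $\mathcal M$-measurable score $a^{(i)}$. For example, one may use the empirical Bayes score of Gang and Xia, computed with covariance estimates from the side information. Let $N_+(t)$ and $N_-(t)$ count the candidates and controls with score at least $t$. Given $L\ge1$, define
$$
T=\min\left\{t\in\mathcal T:\ \frac{L\{1+N_-(t)\}}{N_+(t)\vee1}\le q\right\},
\qquad
\widehat{\mathcal S}=\{\text{candidates }i:a^{(i)}\ge T\}, \tag{3.4}
$$
where $\mathcal T$ is the set of positive scores and $\min\varnothing=\infty$. This is the Selective SeqStep+ threshold of Barber and Candès (2015). Masks with unequal candidate and control regions also appear in Chao and Fithian (2021).

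**Theorem 3.1.** *Suppose that the units are independent and that each follows one of Models K, A, W and W₋. Label them with the parameters in Table 1, and let $L\ge\max_iL^{(i)}$. For all finite, nonnegative, $\mathcal M$-measurable scores and every $\mathcal M$-measurable $q\in(0,1)$,*
$$
\mathbb E\{\operatorname{FDP}(\widehat{\mathcal S})\mid\mathcal M\}\le q. \tag{3.5}
$$
*This holds for every $m$ and all values of the unknown parameters.*

In Model K with all correlations at most $1/2$, we have $L=1$ and no randomization. The labels and $\mathcal M$ are then those of Gang and Xia. Adding one to their scores turns (3.4) into their rule, so Theorem 3.1 contains their main theorem. Model A is the model of their application with the standard errors estimated. With $\nu=200$, it gives $L\approx1.02$ for any number of districts.

**Algorithm 1 (Stretched mirror selection).**

1. Form the maps (3.1), and label each unit by Definition 3.1.
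2. Compute scores from the masked records and the side information.
3. Reveal the labels and return the set (3.4).

The proof allows $\omega$ to be increased, with $L^{(i)}$ increased in proportion. We can therefore arrange $L^{(i)}=L$ for every unit. The weighted control count is then close in mean to the count from the true reflections.

**Proposition 3.2.** *Consider a Gaussian unit in Model K, A or W, null or not, with $\kappa\le1/3$ and $L=\omega\lambda$. For every Borel $A\subseteq\mathcal C$,*
$$
\Bigl|L\,\mathbb P\{\text{control},\,Z\in A\}-\sum_{j=1}^d\mathbb P\{R^{[j]}X\in A\}\Bigr|
\le8\kappa\sum_{j=1}^d\Bigl(1+\frac{\Delta_j^2}{\Sigma_{jj}}\Bigr).
$$

Thus the factor $d$ in Model W raises the offset in (3.4) and the variance of the weighted count, but it does not multiply the mean.

### 3.3 Dependent and non-Gaussian errors

In this subsection, $X$ denotes the stacked vector of all $md$ observations. Fix positive-definite working matrices $B^{(1)},\ldots,B^{(m)}$, and let $B$ be the block-diagonal matrix they form. Put
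$$
\|x\|=\sum_{k=1}^m|x^{(k)}|_{B^{(k)}}.
$$
Let $v^{(i)[j]}\in\mathbb R^{md}$ equal the $j$th slope of $B^{(i)}$ in block $i$ and zero elsewhere.

**Definition 3.2.** The data are *$\varepsilon$-close* to the working model if, for every null unit $i$, there are a coordinate $j$ and a representation $X=F(U,H)$ as follows. The variable $U$ is standard normal and independent of the random element $H$. For each value of $H$, there is a $\sigma>0$ such that

1. $F(u,H)^{(i)}_j\le0$ for all $u\le0$;
2. $u\mapsto F(u,H)-u\sigma v^{(i)[j]}$ is $\varepsilon$-Lipschitz in $\|\cdot\|$.

For Gaussian $X$ with mean $\Delta$, regression on $X_j^{(i)}$ shows that it suffices to have
$$
\max_{i,j}\ \sigma_{ij}^{-1}\bigl\|\operatorname{Cov}(X,X^{(i)}_j)-\sigma_{ij}^2v^{(i)[j]}\bigr\|\le\varepsilon,
\qquad \sigma_{ij}^2=\operatorname{Var}X_j^{(i)}>0. \tag{3.6}
$$
This condition covers both misspecified blocks and correlation between units. For example, suppose that all $B^{(i)}=\Sigma$ and $\operatorname{Cov}(X^{(i)},X^{(k)})=r_{ik}\Sigma$ with $r_{ii}=1$. The left side of (3.6) is then $\max_i\sum_{k\ne i}|r_{ik}|$.

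Skewed errors are also allowed. Let $G$ be a centered Gaussian vector that satisfies (3.6) with bound $\varepsilon_0$ and has the working variances. Suppose that the errors are $G^{(k)}+h_k(G^{(k)})$ and have the same coordinate signs as $G^{(k)}$. If each $h_k$ is $\eta$-Lipschitz in $|\cdot|_{B^{(k)}}$, the same regression gives $\varepsilon=\varepsilon_0+\eta(1+\varepsilon_0)$.

We apply Algorithm 1 to perturbed observations $\widetilde X^{(i)}=X^{(i)}+\xi^{(i)}$. The $\xi^{(i)}$ are independent of each other and of everything else. We use the slopes of $B^{(i)}$ and $\omega=\max_i\omega_{(1-\kappa)/2}(B^{(i)})$. Masked records are formed from $\widetilde X$ alone. The use of Laplace-type noise to bound density ratios is borrowed from differential privacy (Dwork et al., 2006).

**Theorem 3.2.** *The guarantee (3.5) holds, for the same class of scores and levels, in each of the following cases.*

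*(a) The data are $\varepsilon$-close for some $\varepsilon<\infty$. The noise $\xi^{(i)}$ has density proportional to $\exp(-M|x|_{B^{(i)}})$, and*
$$
L=\omega\lambda^2\exp\Bigl(\frac{M^2\varepsilon^2}{2\kappa}\Bigr), \tag{3.7}
$$
*where $M>0$ and $\kappa\in(0,1)$ are arbitrary.*

*(b) The data are Gaussian with mean $\Delta$ and $\operatorname{Cov}(X)\succeq B/2$, and (3.6) holds with $0<\varepsilon\le1/2$. Each $\xi^{(i)}$ is zero with probability $1-\varepsilon$, and otherwise has the density in (a) with $M=1$. The parameters are*
$$
\kappa=\varepsilon\sqrt{\log(1/\varepsilon)},\qquad
L=\omega\bigl\{1+C_d\,\varepsilon\sqrt{\log(1/\varepsilon)}\bigr\},
$$
*where $C_d$ depends only on $d$.*

The procedure needs the bound $\varepsilon$, but it does not need to know which units are correlated. When the working matrices have no positive correlations, $\omega=1$.

## 4 Limits of mirror calibration

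A *labeling rule* is any rule that converts one unit's data into a label and, if the unit is eligible, a representative in $\mathcal C$. It is applied to each unit separately, with independent randomization, and need not use reflections.

The rule is *faithful* if the candidates are exactly the units with $X\in\mathcal C$, and $Z=X$ for these units. It is *$\varepsilon$-faithful* if, given any $X\in\mathcal C$, it returns a candidate with $Z=X$ with probability at least $1-\varepsilon$. The rules in Theorem 3.1 are faithful, and the rule in Theorem 3.2(b) is $\varepsilon$-faithful.

Fix $q\in(0,1)$. A rule is *valid with constant $L$* in a model if (3.4) has FDR at most $q$ for all $m$, all parameters, and all scores computed from eligibility and representatives.

**Theorem 4.1.** *Fix $d\ge2$ and $q\in(0,1)$.*

*(a) In Model A, W or W₋, use (3.1) with $\kappa=0$ and any slopes computed from the variance or covariance estimates such that $\mathbb P\{\widehat v^{[1]}=v^{[1]}\}=0$. For every $\nu$, $\omega$ and finite $L$, the supremum of the FDR over $m$, effects and scores equals one.*

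*(b) A faithful rule that is valid in Model W₋ must have*
$$
L\ge1+\frac{d-1}{2\nu}-o(1/\nu)\qquad(\nu\to\infty).
$$

*(c) Consider the model of Theorem 3.2(b) with $B=I$. For every $\varepsilon\in(0,1/2]$, no faithful rule is valid with finite $L$. For all sufficiently small $\varepsilon$, a valid $\varepsilon$-faithful rule must have*
$$
L\ge1+c\,\varepsilon\sqrt{\log(1/\varepsilon)},
$$
*where $c>0$ is an absolute constant.*

Part (a) shows that substituting an estimated covariance into the original procedure cannot be repaired by a fixed reduction of the level. Parts (b) and (c) match the orders in Table 1 and Theorem 3.2(b). The next theorem determines when no correction is needed.

**Theorem 4.2.** *Fix $\Sigma$. In Model K, a faithful rule that is valid with $L=1$ exists if and only if every off-diagonal correlation of $\Sigma$ is at most $1/2$.*

## 5 Discussion

Stretching the mirror preserves finite-sample FDR control for learned rankings when the covariance is estimated, and added noise extends the guarantee to dependent units. The constants do not grow with the number of hypotheses.

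Several limitations remain. First, the covariance estimate used to reflect an eligible unit is hidden from the scores, so a ranking that uses estimated precision needs a separate share of the degrees of freedom. Second, we have not shown that the factor $d$ in Model W is optimal. The necessity in Theorem 4.2 also uses elliptical laws that are not Gaussian. Third, Theorem 3.2 requires a bound on a sum of correlations, and so is not suited to strong common factors. Finally, Proposition 3.2 concerns fixed regions. The power of particular learned scores is not studied here.

## Appendix A. Proofs

Throughout, $\gamma=1+1/\lambda$. We use the identities
$$
\gamma=\frac2{1+\kappa},\qquad 1-\lambda^{-2}=\kappa\gamma^2,\qquad \frac1{1+\lambda}=\frac{1-\kappa}2 .
$$
The map (3.1) has absolute determinant $\lambda$, and its inverse is $x\mapsto x-\gamma x_j\widehat v^{[j]}$.

### A.1 Proof of Proposition 3.1

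Let $f$ be the density of $X$, and write $\widehat v=\widehat v^{[j]}$. For $x\in\mathcal C$,
$$
\log\frac{f(x-\gamma x_j\widehat v)}{f(x)}
=\gamma x_j\langle\widehat v,x-\Delta\rangle_\Sigma-\frac{\gamma^2x_j^2}{2}|\widehat v|_\Sigma^2 .
$$
By (2.1) and conditions 1 and 2, the conditional mean of this expression given $E$ is at least
$$
\frac{\gamma x_j(x_j-\Delta_j)-\gamma^2x_j^2(1+\kappa)/2}{\Sigma_{jj}}
=-\frac{\gamma x_j\Delta_j}{\Sigma_{jj}}\ge0 .
$$
Jensen's inequality gives $\mathbb E\{f(x-\gamma x_j\widehat v)\mid E\}\ge f(x)$.

On $E$, condition 3 implies that $j$ is drawn with probability $1/\omega$ whenever $\widehat R^{[j]}X\in\mathcal C$. A change of variables yields
$$
\mathbb P\{\text{control},\,Z\in A\}
\ge\frac{p}{\omega\lambda}\int_A\mathbb E\{f(x-\gamma x_j\widehat v)\mid E\}\,dx
\ge\frac{p}{\omega\lambda}\,\mathbb P\{X\in A\}. \qquad\square
$$

### A.2 Proof of Theorem 3.1

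The first lemma is the leave-one-out argument of Barber, Candès and Samworth (2020), which Gang and Xia (2026) also use.

**Lemma A.1.** *Let $\mathcal G_i$ be generated by the side information and by the masked records and labels of the units other than $i$. If (3.2) holds conditionally on $\mathcal G_i$ for every null $i$, then (3.5) holds.*

*Proof.* For eligible $i$, let $T_i$ be the threshold obtained by labeling $i$ a candidate and changing nothing else. Put
$$
h_i=\frac{\mathbf 1\{a^{(i)}\ge T_i\}}{1+|\{\text{controls }k\ne i:a^{(k)}\ge T_i\}|}.
$$
By (3.4), $\operatorname{FDP}\le(q/L)\sum_{i\in\mathcal H_0}h_i\mathbf 1\{i\text{ is a candidate}\}$. Let $D\in\mathcal M$. When $i$ is eligible, $q\mathbf 1_Dh_i$ is a function of $Z^{(i)}$ and $\mathcal G_i$. The assumed comparison therefore gives
$$
\mathbb E(\mathbf 1_D\operatorname{FDP})\le\mathbb E\Bigl(q\mathbf 1_D\sum_{\text{controls }i}h_i\Bigr).
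$$

Take controls $i,k$ with $h_i,h_k>0$ and $T_i\le T_k$. Both scores are at least $T_i$, so relabeling either unit gives the same counts at $T_i$. Hence $T_k=T_i$. All controls with $h_i>0$ thus share a threshold $T_*$. Each is counted in $N_-(T_*)$ and has $h_i=1/N_-(T_*)$. The last sum is at most one, which proves (3.5). $\square$

**Lemma A.2.** *Suppose that the slopes in (3.1) are those of a positive-definite matrix $V$ with correlations $\rho_{jk}$. If $j\ne k$ and $\rho_{jk}\le1/(1+\lambda)$, then no set $J(x)$ contains both $j$ and $k$.*

*Proof.* Put $z_l=x_l/\sqrt{V_{ll}}$. If $j\in J(x)$, then $z_j<0$ and $z_k>(1+\lambda)\rho_{jk}z_j\ge z_j$. In the same way, $k\in J(x)$ implies $z_j>z_k$. $\square$

By independence and Lemma A.1, it suffices to verify (3.2) for one null unit in each model. Fix $j$ with $\Delta_j\le0$, and write $v=v^{[j]}$ and $\widehat v=\widehat v^{[j]}$.

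*Step 1. Model K.* For $x\in\mathcal C$, equation (2.1) gives
$$
|R^{[j]}x-\Delta|_\Sigma^2-|x-\Delta|_\Sigma^2=4x_j\Delta_j/\Sigma_{jj}\le0 .
$$
The density at $R^{[j]}x$ is therefore at least the density at $x$. The reflection preserves volume, and Lemma A.2 gives $|J(x)|\le\omega_{1/2}(\Sigma)$ for all $x$. This proves (3.2) with $L=\omega$.

*Step 2. Model A.* Let $n=\nu/2$. Represent $S_t$ as a sum of independent exponential variables $Y_{t1},\ldots,Y_{tn}$ with mean $2s_t^2$. The average
$$
n^{-1}\sum_{r=1}^n\mathbf 1\{Y_{jr}>Y_{j+1,r}\}
$$
has mean $b_j$ and variance $b_j(1-b_j)/n$. Each ratio $Y_{tr}/S_t$ is $\mathrm{Beta}(1,n-1)$ and independent of $S_t$. The conditional mean of the average given $(S_j,S_{j+1})$ is thus $\widehat b_j$. It follows that
$$
\mathbb E\widehat b_j=b_j,\qquad \operatorname{Var}\widehat b_j\le b_j(1-b_j)/n .
$$

Let $\mathsf D$ be the $d\times(d+1)$ differencing matrix and $\Lambda=\operatorname{diag}(s_t^2)$, so that $\Sigma=\mathsf D\Lambda\mathsf D^{\mathsf T}$. Then $v=e_j-b_je_{j-1}-(1-b_j)e_{j+1}$. Consequently $\widehat v-v=(b_j-\widehat b_j)\mathsf Dw$, where $w\in\mathbb R^{d+1}$ is the indicator of $\{j,j+1\}$.

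The matrix $\Lambda^{1/2}\mathsf D^{\mathsf T}\Sigma^{-1}\mathsf D\Lambda^{1/2}$ is an orthogonal projection, so $|\mathsf Dw|_\Sigma^2\le w^{\mathsf T}\Lambda^{-1}w$. Hence
$$
\Sigma_{jj}|\widehat v-v|_\Sigma^2
\le(\widehat b_j-b_j)^2(s_j^2+s_{j+1}^2)(s_j^{-2}+s_{j+1}^{-2})
=\frac{(\widehat b_j-b_j)^2}{b_j(1-b_j)} .
$$
Conditions 1 and 2 of Proposition 3.1 hold with $p=1$ and $\kappa=2/\nu$.

All entries of $\widehat v^{[k]}$ other than the $k$th are nonpositive. By the formula for the inverse map, $k\in J(x)$ forces $k$ to be the only negative coordinate of $x$. Condition 3 therefore holds with $\omega=1$.

*Step 3. Model W.* Write $S=\sum_{r=1}^\nu Y_rY_r^{\mathsf T}$ with independent $Y_r\sim\mathcal N_d(0,\Sigma)$. Regressing the $Y_r$ on their $j$th coordinates gives
$$
\widehat v=v+\eta/\sqrt{S_{jj}},\qquad S=S_{jj}\widehat v\widehat v^{\mathsf T}+V. \tag{A.1}
$$
Here $S_{jj}\sim\Sigma_{jj}\chi_\nu^2$, $\eta\sim\mathcal N_d(0,\Gamma)$ and $V\sim\mathrm{Wishart}(\nu-1,\Gamma)$ are independent, with $\Gamma=\Sigma-\Sigma_{jj}vv^{\mathsf T}$. Since $\operatorname{tr}(\Sigma^{-1}\Gamma)=d-1$,
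$$
\mathbb E\widehat v=v,\qquad \Sigma_{jj}\,\mathbb E|\widehat v-v|_\Sigma^2=\frac{d-1}{\nu-2}.
$$
Proposition 3.1 applies with $p=1$ and $\omega=d$.

*Step 4. Model W₋.* Let $E$ be the event that $\eta_k^2/(\eta_k^2+V_{kk})\le1/9$ for all $k\ne j$. Each ratio is $\mathrm{Beta}(1/2,(\nu-1)/2)$, which is stochastically smaller than $\mathrm{Beta}(1,(\nu-1)/2)$. A union bound gives $\mathbb P(E)\ge p_\nu$.

The event $E$ is unchanged when $\eta$ is replaced by $-\eta$, so condition 1 holds. Conditioning on $E$ increases the second moment by a factor of at most $1/p_\nu$, which gives condition 2.

By (A.1), the $(j,k)$ correlation of $S$ equals $y/\sqrt{y^2+V_{kk}}$, where $y=v_k\sqrt{S_{jj}}+\eta_k\le|\eta_k|$. On $E$ this correlation is at most $1/3\le1/(1+\lambda)$. Lemma A.2 gives condition 3 with $\omega=1$. $\square$

### A.3 Proof of Proposition 3.2

In these models $|J(X)|\le\omega$ always holds, so
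$$
L\,\mathbb P\{\text{control},\,Z\in A\}=\lambda\sum_j\mathbb P\{\widehat R^{[j]}X\in A\}.
$$
Fix $j$, let $\mu=\Delta_j/\sqrt{\Sigma_{jj}}$, and write $X=X_jv+N$. The vector $N$ is independent of $X_j$. It has identity covariance on the hyperplane $\{x_j=0\}$ with inner product $\langle\cdot,\cdot\rangle_\Sigma$. We have
$$
R^{[j]}X=-X_jv+N,\qquad
\widehat R^{[j]}X=-\lambda X_jv+N-(1+\lambda)X_j(\widehat v-v).
$$
Note that $\lambda\le2$ and $\lambda-1\le3\kappa$.

The second derivative of a standard normal density in a unit direction has $L^1$ norm below one. By Taylor's formula, adding an independent centered vector $\zeta$ in the hyperplane changes the law of $N$ by at most $\mathbb E|\zeta|_\Sigma^2/4$ in total variation. Applied given $X_j$, this shows that deleting the last term of $\widehat R^{[j]}X$ costs at most $(9/4)\kappa(1+\mu^2)$.

The score of the family $\mathcal N(s\mu,s^2)$ in $s$ is $(G^2-1+\mu G)/s$, with $G$ standard normal. Replacing $\lambda X_j$ by $X_j$ therefore costs at most $(\lambda-1)(1+|\mu|)/2\le2\kappa(1+\mu^2)$. Removing the outer factor $\lambda$ costs at most $3\kappa$. The three terms sum to at most $8\kappa(1+\mu^2)$. $\square$

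### A.4 Proof of Theorem 3.2

We first prove a stronger form of (a). Let $\xi^{(k)}$ have any density $\psi_k(|x|_{B^{(k)}})$ such that $\psi_k$ is positive and nonincreasing and $\log\psi_k$ is $M$-Lipschitz. Let $g$ be the joint density of the noise.

Fix a null unit $i$ and its coordinate $j$ from Definition 3.2. For a stacked vector $x$, write $x_*=x^{(i)}_j$. Put $v=v^{(i)[j]}$ and $Px=x-\gamma x_*v$. Thus $P$ inverts the mirror in block $i$ and fixes the other blocks.

*Step 1. Properties of the noise.* By (2.1), $v$ is orthogonal to $\{x_*=0\}$ within block $i$. The map $P$ fixes this hyperplane and sends $v$ to $-v/\lambda$. Hence, for all $x,z$,
$$
\|Px\|\le\|x\|,\qquad g(Px+z)\ge e^{-M\|z\|}g(x). \tag{A.2}
$$
We also have
$$
g(Px-z)\ge g(x-z)\qquad\text{if }x_*>0\ge z_*. \tag{A.3}
$$
Indeed, the two arguments differ by a multiple of $v$, and $|-x_*/\lambda-z_*|\le x_*-z_*$.

*Step 2. A pointwise density comparison.* Condition on $H$ and suppress it from the notation. The density of $\widetilde X$ is $f(x)=\int g(x-F(u))\phi(u)\,du$, where $\phi$ is the standard normal density. We claim that
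$$
f(Px)\ge\lambda^{-1}e^{-M^2\varepsilon^2/(2\kappa)}f(x)\qquad\text{if }x_*>0. \tag{A.4}
$$
If $F(u)_*\le0$ for all $u$, this follows from (A.3). Otherwise, let $\mu=\inf\{u:F(u)_*>0\}$. Then $\mu\ge0$, and $F(\mu)_*=0$ by continuity. Write
$$
F(\mu+t)=F(\mu)+t\sigma v+r(t),\qquad \|r(t)\|\le\varepsilon|t| .
$$

Decompose $\phi(\mu+t)=\phi(\mu+|t|)+e(t)$, where $e\ge0$ and $e(t)=0$ for $t\ge0$. Let $f=f_1+f_2$ be the corresponding decomposition of the integral. Since $F(\mu+t)_*\le0$ for $t<0$, inequality (A.3) gives $f_2(Px)\ge f_2(x)$.

For $f_1$, use the identity
$$
Px-F(\mu-t/\lambda)=P\{x-F(\mu+t)\}+Pr(t)-r(-t/\lambda).
$$
The last two terms together have norm at most $\gamma\varepsilon|t|$. Because $\mu\ge0$, we also have
$$
\phi(\mu+|t|/\lambda)\ge\phi(\mu+|t|)\,e^{\kappa\gamma^2t^2/2}.
$$
Substituting $-t/\lambda$ for the variable of integration in $f_1(Px)$ and applying (A.2) gives
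$$
f_1(Px)\ge\frac1\lambda\int g(x-F(\mu+t))\,\phi(\mu+|t|)\,
e^{\kappa\gamma^2t^2/2-M\gamma\varepsilon|t|}\,dt .
$$
The exponent is at least $-M^2\varepsilon^2/(2\kappa)$, which proves (A.4). Averaging over $H$ shows that (A.4) also holds for the unconditional density.

*Step 3. FDR control.* Lemma A.2 gives $|J(\widetilde X^{(i)})|\le\omega$. Let $A\subseteq\mathcal C$ be Borel, and let $A'$ be a Borel set of values of the other blocks. With $f$ now the unconditional density,
$$
\mathbb P\{i\text{ is a control},\ Z^{(i)}\in A,\ \widetilde X^{(-i)}\in A'\}
\ge\frac1{\omega\lambda}\int_{A\times A'}f(Px)\,dx
\ge\frac1L\int_{A\times A'}f(x)\,dx,
$$
where $L$ is given by (3.7). Thus (3.2) holds given $\widetilde X^{(-i)}$. The side information and the other units' randomization are independent of $\widetilde X$, so Lemma A.1 applies. This proves (a).

*Step 4. Sparse perturbation.* Under the assumptions of (b), represent $X$ as $X^\circ+N$, with independent Gaussian terms and $N\sim\mathcal N(0,B/4)$. Replacing $X$ by $X^\circ$ leaves the vector inside the norm in (3.6) unchanged. It reduces each $\sigma_{ij}^2$ by at most half. Hence $X^\circ$ is $\sqrt2\,\varepsilon$-close.

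Regard $N+\xi$ as the noise. In coordinates where $B^{(k)}=I$, each block has density
$$
g_0=(1-\varepsilon)\varphi+\varepsilon\ell .
$$
Here $\varphi$ is the $\mathcal N_d(0,I/4)$ density, and $\ell$ is its convolution with the density proportional to $e^{-|x|}$. Both $\varphi$ and $\ell$ are spherically symmetric and log-concave, so $g_0$ is a nonincreasing function of $|x|$.

The function $\log\ell$ is 1-Lipschitz, and in particular $\ell(x)\ge\ell(0)e^{-|x|}$. With constants depending only on $d$,
$$
|\nabla\log g_0(x)|\le1+4|x|\min\bigl\{1,\ C\varepsilon^{-1}e^{-2|x|^2+|x|}\bigr\}\le C'\sqrt{\log(1/\varepsilon)} .
$$
For the last inequality, use the first term of the minimum when $|x|\le1+\sqrt{\log(1/\varepsilon)}$, and the second term otherwise.

Steps 1–3 now apply with $M=C'\sqrt{\log(1/\varepsilon)}$ and with $\sqrt2\,\varepsilon$ in place of $\varepsilon$. They give the constant $\omega\lambda^2\exp(C'^2\kappa)$. Since $\kappa<1/2$, this is at most $\omega(1+C_d\kappa)$. $\square$

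### A.5 Proof of Theorem 4.1

*Step 1. A necessary condition for validity.* Consider a block consisting of a null unit and possibly a companion unit with score zero. Give the null unit a score in $\{0,1\}$ computed from eligibility and representatives within the block. Let $p_+>0$ and $p_-$ be the probabilities that it has score one and is, respectively, a candidate or a control.

Take $n$ independent copies of the block. By the law of large numbers,
$$
Lp_-<qp_+\quad\Longrightarrow\quad\operatorname{FDR}\to1. \tag{A.5}
$$

Next, suppose that some nonnull unit is a candidate with probability $c_0\ge1-\delta>0$. Add $\lfloor an\rfloor$ independent copies of it with score one, where $0\le a<a_*=p_+(1-q)/(qc_0)$. At threshold one, the FDP converges to $p_+/(p_++ac_0)>q$. The ratio in (3.4) has limit at most $L(p_-+a\delta)/(p_++ac_0)$. Validity forces this bound to be at least $q$. Letting $a\uparrow a_*$ gives
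$$
1\le L\Bigl\{\frac{p_-}{p_+}+\frac{\delta}{q(1-\delta)}\Bigr\}. \tag{A.6}
$$
For a faithful rule, large positive effects make $\delta$ arbitrarily small. Taking the score $\mathbf 1\{Z\in A\}$ shows that a valid faithful rule satisfies (3.2) for every null unit.

*Step 2. Part (a).* Let $v=v^{[1]}$ and $\Delta=(0,\tau,\ldots,\tau)$. Write $X=\Delta+X_1v+N$, with $N$ independent of $X_1$. For $u>0$, set
$$
A=\{x:u<x_1<u+1,\ |x-\Delta-x_1v|_\Sigma\le1\}.
$$
This set lies in $\mathcal C$ for large $\tau$. Use the score $\mathbf 1\{Z\in A\}$, and put $\pi_u=\mathbb P\{u<X_1<u+1\}$. Then $p_+=\pi_u\mathbb P\{|N|_\Sigma\le1\}$.

Since $\widehat R^{[1]}X=\Delta-X_1v+N-2X_1(\widehat v^{[1]}-v)$,
$$
p_-\le\pi_u\,\mathbb P\Bigl\{|\widehat v^{[1]}-v|_\Sigma\le\frac{1+|N|_\Sigma}{2u}\Bigr\}+\sum_{k\ge2}\mathbb P\{X_k<0\}.
$$
Choosing first $u$ and then $\tau$ large makes $p_-/p_+$ arbitrarily small. Now apply (A.5).

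*Step 3. Part (b).* Write vectors as $x=(x_1,x')$. For $\beta\in\mathbb R^{d-1}$, let $\Sigma(\beta)$ be the covariance of $(X_1,\beta X_1+N)$, where $X_1\sim\mathcal N(0,1)$ and $N\sim\mathcal N_{d-1}(0,\Gamma)$ are independent. Fix $\beta_0$ and a positive-definite $\Gamma$ such that $\Sigma(\beta_0)$ has strictly negative off-diagonal entries.

Draw $\beta\sim\mathcal N(\beta_0,\nu^{-1/2}\Gamma)$. The probability $\zeta$ that $\Sigma(\beta)$ falls outside Model W₋ is $o(1/\nu)$. Independently draw $\theta$ uniformly from $[\tau,2\tau]^{d-1}$, and set $\Delta=(0,\theta)$. Then $X'=\theta+\beta X_1+N$.

For each admissible $(\beta,\theta)$, apply (3.2) to
$$
A=\{x\in\mathcal C:|x'-\theta-\beta x_1|_\Gamma\le a\},
$$
and average over these parameters. As $\tau\to\infty$, the left side tends to $(1-\zeta)\Psi(a)/2$, where $\Psi(a)=\mathbb P\{|N|_\Gamma\le a\}$.

To bound the right side, include all $\beta$ in the average. Given $(X_1,S,\beta,N)$, the vector $X'$ is uniform on a translate of the cube. At a total variation cost tending to zero with $1/\tau$, we may take $X'$ to be uniform on the cube itself and independent of these variables. A control with $Z\in A$ then has $X_1\le0<Z_1$ and
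$$
|Z'-X'-\beta(Z_1-X_1)+N|_\Gamma\le a .
$$

Given $(X,S)$ and the output of the rule, $\beta$ and $N$ are independent Gaussian vectors. Their covariances are $\Gamma/(S_{11}+\sqrt\nu)$ and $\Gamma$. The vector in the last display therefore has covariance $s\Gamma$, where
$$
s\ge1+Y,\qquad Y=\frac{X_1^2}{S_{11}+\sqrt\nu}.
$$
A Gaussian law with fixed covariance gives a centered ellipsoid the most mass when its mean is zero (Anderson, 1955). Using the symmetry of $X_1$, we obtain
$$
(1-\zeta)\Psi(a)\le L\,\mathbb E\,\Psi\bigl(a/\sqrt{1+Y}\bigr).
$$
Divide by $\Psi(a)$ and let $a\downarrow0$. Dominated convergence gives $1-\zeta\le L\,\mathbb E(1+Y)^{-(d-1)/2}$. Since $\mathbb EY=1/\nu+o(1/\nu)$ and $\mathbb EY^2=O(\nu^{-2})$, part (b) follows.

*Step 4. Part (c).* Take a null unit with mean $(0,\tau,\ldots,\tau)$ and a companion with mean $(\tau,\ldots,\tau)$. All errors are standard normal. The two first-coordinate errors, $G_0$ and $G$ respectively, have correlation $\varepsilon$, and all other correlations vanish. Independent copies of this block belong to the model.

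Give the null unit score one on the event $E$ that the companion is eligible with $Z_1>\tau+u$. For a faithful rule,
$$
\limsup_{\tau\to\infty}\frac{p_-}{p_+}\le\frac{\mathbb P\{G_0\le0\mid G>u\}}{\mathbb P\{G_0>0\mid G>u\}}.
$$
This bound tends to zero as $u\to\infty$, so (A.5) proves the first assertion.

For an $\varepsilon$-faithful rule, choose $u$ with $\mathbb P\{G>u\}=\varepsilon$. Let $h$ be the conditional probability of $E$ given the companion's observation. When that observation lies in $\mathcal C$,
$$
(1-\varepsilon)\mathbf 1\{G>u\}\le h\le\mathbf 1\{G>u\}+\varepsilon .
$$
Up to terms that vanish as $\tau\to\infty$, we have
$$
\mathbb P(E)\le2\varepsilon,\qquad
p_+\ge(1-\varepsilon)\,\mathbb P(E\cap\{G_0>0\}),\qquad
p_-\le\mathbb P(E)-p_+ .
$$

Let $\psi(y)=\mathbb E(\operatorname{sign}G_0\mid G=y)=2\Phi(\varepsilon y/\sqrt{1-\varepsilon^2})-1$. Then $\mathbb E|\psi(G)|\le\varepsilon$, and
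$$
p_+-p_-\ge\mathbb E\{h\psi(G)\}-4\varepsilon^2-o(1)
\ge(1-\varepsilon)\varepsilon\psi(u)-5\varepsilon^2-o(1).
$$
As $\varepsilon\downarrow0$, we have $u\sim\sqrt{2\log(1/\varepsilon)}$ and eventually $\psi(u)\ge\varepsilon u/2$. For small $\varepsilon$ and large $\tau$, it follows that $p_+-p_-\ge\varepsilon^2u/4$ and $p_+\le3\varepsilon$. Inequality (A.6) with $\delta=2\varepsilon$ gives
$$
1\le L\,(1-\varepsilon u/12+4\varepsilon/q),
$$
which proves the second assertion. $\square$

### A.6 Proof of Theorem 4.2

Sufficiency follows from Theorem 3.1. For necessity, suppose that $\rho_{12}>1/2$ and that a faithful rule is valid with $L=1$. Distances, angles and volumes below refer to $\langle\cdot,\cdot\rangle_\Sigma$. In this geometry, $R^{[j]}$ is the orthogonal reflection in $H_j=\{x_j=0\}$.

For $y\notin\mathcal C$, let $\Pi(y,A)$ be the probability that the rule returns a control with $Z\in A$. Define the measure $Q(dy,dx)=\mathbf 1\{y\notin\mathcal C\}\,dy\,\Pi(y,dx)$. Model K contains the uniform laws on balls. By Step 1 of Section A.5,
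$$
Q(\mathbb B\times A)\ge\operatorname{vol}(\mathbb B\cap A) \tag{A.7}
$$
for every Borel $A\subseteq\mathcal C$ and every open ball $\mathbb B$ centered outside $\mathcal C$.

*Step 1. Local geometry.* Fix a large $\tau$. Move the origin to a point of $H_1\cap H_2$ that lies on the positive side of every other $H_k$, at distance more than $4\tau$ from it. Use the polar angle in the plane orthogonal to $H_1\cap H_2$. Within distance $4\tau$ of the origin, $\mathcal C$ is the wedge with angles in $(0,\alpha)$, where
$$
\alpha=\pi-\arccos\rho_{12}\in(2\pi/3,\pi).
$$
Let $u_1\in H_1$ and $u_2\in H_2$ be the unit vectors of this plane at angles $0$ and $\alpha$. Put
$$
O_j=\{y:|y|<2,\ \langle y,u_j\rangle>2/\tau\},\qquad j=1,2.
$$

*Step 2. The rule is forced on $O_j$.* Take a ball $\mathbb B$ with center $c\in H_j$ near $\tau u_j$ and radius at most $\langle c,u_j\rangle$. Since $\alpha>\pi/2$, the set $\mathbb B\cap\mathcal C$ is exactly half of the ball. Hence $Q(\mathbb B\times\mathcal C)\le\operatorname{vol}(\mathbb B\cap\mathcal C)$, and (A.7) is an equality for every $A$. By subtraction, equality also holds for the shell between two concentric balls of this kind.

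Let $y\in O_j$, and let $x\in\mathcal C$ differ from both $y$ and $R^{[j]}y$. We have $|y-\tau u_j|<\tau$, so $|y-c|<\langle c,u_j\rangle$ for all $c\in H_j$ near $\tau u_j$. Distances to an open subset of $H_j$ determine a point up to reflection. Some such $c$ therefore has $|x-c|\ne|y-c|$.

A thin shell centered at $c$ contains a neighborhood of $y$ and misses a neighborhood of $x$. Thus $(y,x)$ lies outside the support of $Q$. Since $Q$ gives no mass to $\{x=y\}$,
$$
x=R^{[j]}y\quad\text{for }Q\text{-almost every }(y,x)\text{ with }y\in O_j. \tag{A.8}
$$

*Step 3. The remaining volume is too small.* Let $E_1$ and $E_2$ be the parts of the open unit ball with angles in $(0,\alpha-\pi/2)$ and $(\pi/2,\alpha)$. These are disjoint subsets of $\mathcal C$. For $0<\delta<1/2$, put
$$
O=\{y:|y|<1+2\delta\}\setminus(O_1\cup O_2).
$$

Each $x\in E_1$ is strictly closer to $\delta u_2$ than $R^{[1]}x$ is. There are therefore a neighborhood $V\subseteq E_1$ of $x$ and a ball $\mathbb B$ centered at $\delta u_2$ such that
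$$
V\subseteq\mathbb B\subseteq\{|y|<1+2\delta\},\qquad \mathbb B\cap R^{[1]}V=\varnothing .
$$
Moreover, $R^{[2]}V$ misses $O_2$, because $\langle\cdot,u_2\rangle$ is negative on $E_1$ and is preserved by $R^{[2]}$. For Borel $A\subseteq V$, equations (A.7) and (A.8) give
$$
\operatorname{vol}(A)\le Q(\mathbb B\times A)\le Q(O\times A).
$$
The same argument applies to $E_2$. Summing over a countable partition of $E_1\cup E_2$ yields $\operatorname{vol}(E_1)+\operatorname{vol}(E_2)\le\operatorname{vol}(O)$.

As $\tau\to\infty$ and $\delta\downarrow0$, the right side tends to the volume of a sector of the unit ball with angle $\pi-\alpha$. Hence $2(\alpha-\pi/2)\le\pi-\alpha$, which contradicts $\alpha>2\pi/3$. $\square$
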